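\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\BNF}{\textsf{BNF}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\start}{\mathbf{start}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\some}{\mathsf{some}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rt}{\varepsilon}

\title{On the B\"uchi Tree Languages Definable in the Normal Form for Branching-Time Temporal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clausal resolution for CTL-type logics operates on the branching-time normal form, \BNF. Bolotov related this form to B\"uchi tree automata at the level of satisfiability. We study translations that preserve the language, over unordered trees with no fixed branching degree and with auxiliary propositions quantified existentially. Every language definable in \BNF{} is closed under duplication of subtrees. We prove that this condition is also sufficient for a B\"uchi language whose complement has a nondeterministic B\"uchi or co-B\"uchi automaton, and we compute the clauses from the two automata in polynomial time. The hypothesis is sharp: sufficiency fails when the complement is allowed three priorities. With fairness clauses added, \BNF{} defines exactly the monadic second-order properties closed under duplication, but no fixed number of such clauses covers even the B\"uchi properties among them. We also identify classes of nondeterministic and alternating B\"uchi automata that are equivalent to \BNF.
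\end{abstract}

\section{Introduction}

Tree automata and temporal clauses offer two ways of reasoning about branching computations. Automata underlie decision procedures and model checking, while clauses are the input of deductive methods such as temporal resolution \cite{BF99,ZHD09}. To use an automaton as one part of a larger clausal specification, we need clauses that describe the same trees as the automaton. It is therefore natural to ask which automata admit such a description in the branching-time normal form, \BNF.

In linear time, the normal form is as expressive as B\"uchi word automata \cite{BFD02}, and it has also been related to alternating automata \cite{DBF05}. In branching time, the main theorem of Bolotov \cite[Theorem~1]{Bol22} associates with a nondeterministic B\"uchi automaton, over a finite set of branching degrees, a clause set that is satisfiable exactly when the automaton is non-empty. That paper presents this as a step towards the exact expressiveness of \BNF{} and leaves alternating automata for future work.

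Over binary trees, the link between automata and existential quantification is classical \cite{Rab70,ES84}. A model of \BNF, however, has no prescribed degree. In this setting the closest work is by Laroussinie and Markey \cite{LM14,LM24}. They show that CTL with propositional quantifiers has the power of monadic second-order logic (MSO), that two blocks of quantifiers suffice, and that one existential block does not. The existential fragments, EQCTL and EQCTL$^*$, were also studied by Kupferman \cite{Kup95}. We know of no earlier criterion for an automaton to be expressible in them when the degree is not fixed.

One obstacle is easy to see. A model of a clause set remains a model when subtrees are duplicated, an operation we call \emph{inflation}. Our main result, Theorem~\ref{thm:main}, says that this is the only obstacle for a B\"uchi language whose complement is recognised by a nondeterministic B\"uchi or co-B\"uchi automaton. The clause set is computed from the two automata in polynomial time. It follows that, over finitely branching trees, a weak MSO property is expressible in \BNF{} if and only if it is closed under inflation, and that this is decidable. We also prove that the MSO properties closed under inflation are exactly those expressible in \BNF{} with fairness clauses, or equivalently in EQCTL$^*$ (Theorem~\ref{thm:mso}).

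The hypothesis on the complement cannot be relaxed from two priorities to three. We construct a B\"uchi language that is closed under inflation, has a complement with three priorities, and is not definable in \BNF, even over trees of degree at most two. Variants of it need arbitrarily many fairness clauses (Theorem~\ref{thm:sharp}). This contrasts with bisimulation invariance, for which the expected characterisation holds at the weak level \cite{CFVZ20}, at the B\"uchi level \cite{JL01} and for full MSO \cite{JW96}.

On the way we obtain a polynomial, language-preserving translation of alternating B\"uchi automata on ranked trees, whose degrees and directions are recorded in the labels (Corollary~\ref{cor:ranked}). It contains \cite[Theorem~1]{Bol22} as a special case. We also identify the automata equivalent to \BNF{} (Theorem~\ref{thm:exact}). These two statements adapt standard constructions, notably that of Miyano and Hayashi \cite{MH84}; the principal contributions are Theorems \ref{thm:main}, \ref{thm:mso} and~\ref{thm:sharp}. None of our proofs uses the constructions of \cite{Bol22}.

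We fix the terminology for trees in \S\ref{sec:trees}, for the normal form in \S\ref{sec:bnf} and for automata in \S\ref{sec:aut}. The translations into \BNF{} and their correctness occupy \S\ref{sec:to}. The reverse translation and the resulting characterisations are in \S\ref{sec:from}. The example showing sharpness is in \S\ref{sec:example}, and \S\ref{sec:disc} concludes.

\section{Tree Structure Notation}\label{sec:trees}

Fix a finite set $P$ of propositions and the alphabet $\Sigma=2^P$. We write $[k]$ for $\{1,\dots,k\}$.

\begin{definition}[Tree, path, fullpath]
A \emph{tree} $T$ is a rooted unordered tree with node set $V$, root $\rt$ and labelling $\lambda:V\to\Sigma$, in which each node has at least one and at most countably many children. A \emph{path} is an infinite sequence of nodes, each a child of the preceding one. A \emph{fullpath} is a path starting at $\rt$. A \emph{language} is a class of trees closed under isomorphism.
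\end{definition}

\begin{definition}[Inflation]
A tree $T'$ is an \emph{inflation} of $T$ if there is a map $h$ from the nodes of $T'$ to those of $T$ that preserves the root and the labels, and maps the children of each node $v'$ \emph{onto} the children of $h(v')$. A language is \emph{closed under inflation} if it contains all inflations of its members.
\end{definition}

Thus an inflation duplicates subtrees, possibly at infinitely many places, and every tree is an inflation of itself. Paths from $v'$ project to paths from $h(v')$, and every path from $h(v')$ is such a projection.

All statements and proofs below remain valid if only finitely branching trees are admitted, since our constructions on trees preserve finite branching.

\section{The normal form}\label{sec:bnf}

\subsection{Language of \BNF}

\begin{definition}[Clause set]
A \emph{clause set} is a finite set of clauses of the following forms, read conjunctively under an outer $\A\Box$:
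\[
\begin{array}{ll}
\start\imp\beta & \text{initial clause},\\
\alpha\imp\A\nx\beta,\qquad \alpha\imp\E\nx\beta_{f} & \text{step clauses},\\
\alpha\imp\A\Diamond\gamma,\qquad\ \alpha\imp\E\Diamond\gamma_{f} & \text{sometime clauses}.
\end{array}
\]
Here $\alpha$ is a conjunction of literals, $\beta$ a disjunction of literals, $\gamma$ a literal and $f$ an index. The truth constants count as literals.
\end{definition}

We shall also consider \emph{fairness clauses} $\A(\Box\Diamond\gamma\imp\Box\Diamond\gamma')$, with $\gamma,\gamma'$ literals. They are not part of \BNF{} and are allowed only where explicitly mentioned.

\subsection{Interpretation of \BNF}

Propositions outside $P$ are \emph{auxiliary}. An interpretation on $T$ extends the labelling to the auxiliary propositions and selects, for each index $f$ and node $v$, a child $f(v)$. Different indices may select the same child. The constant $\start$ holds only at the root, and $\A$ ranges over all paths from the current node. The formula $\E\nx\beta_f$ holds at $v$ if $\beta$ holds at $f(v)$. The formula $\E\Diamond\gamma_f$ holds at $v$ if $\gamma$ holds at $f^n(v)$ for some $n\ge0$.

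\begin{definition}[Definability]
The language $L(\cC)$ \emph{defined} by a clause set $\cC$ consists of the trees with an interpretation under which all clauses hold at all nodes. The set $\cC$ is \emph{satisfiable} if $L(\cC)\neq\emptyset$.
\end{definition}

Similarly, an EQCTL or EQCTL$^*$ formula is a CTL or CTL$^*$ formula preceded by existential propositional quantifiers, which range over labellings of the tree.

\begin{lemma}\label{lem:closed}
For every clause set $\cC$, with or without fairness clauses, $L(\cC)$ is closed under inflation.
\end{lemma}
\begin{proof}
Given $h:T'\to T$ and an interpretation on $T$, give $v'$ the propositions of $h(v')$, and let $f(v')$ be a child of $v'$ mapped to $f(h(v'))$. Paths project to paths and $f$-paths to $f$-paths, so all clauses remain true.
\end{proof}

For instance, no clause set says that the root has exactly one child.

\subsection{Local specifications}

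The following shorthand describes all our encodings. Let $\varphi$ stand for a Boolean circuit in the propositions at one node, and $\psi$ for a circuit in the propositions at a node and at one of its children. A \emph{local specification} asserts that the auxiliary propositions can be chosen to meet finitely many requirements of these forms:
\begin{itemize}
\item[(L1)] the root satisfies $\varphi$;
\item[(L2)] $\psi(v,w)$ holds for every node $v$ and every child $w$ of $v$;
\item[(L3)] every node $v$ satisfying $\varphi$ has at least $k$ children $w$ with $\psi(v,w)$, where $k$ is in unary;
\item[(L4)] $\varphi$ holds infinitely often on every fullpath.
\end{itemize}
We allow at most one requirement (L4). A requirement on all nodes is a special case of (L2).

\begin{lemma}\label{lem:local}
A local specification can be translated in polynomial time into a clause set with the same language. This set has no $\E$ sometime clause and at most one $\A$ sometime clause, and each index occurs in only one clause.
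\end{lemma}
\begin{proof}
The clauses $\start\imp\beta$ and $\true\imp\A\nx\beta$ impose a disjunction $\beta$ at all nodes. By naming the gates of a circuit $\varphi$, we can therefore introduce a proposition $y_\varphi$ equivalent to it everywhere. For each proposition $x$ of the specification, add a proposition $x^-$ with the clauses $x\imp\A\nx x^-$ and $\neg x\imp\A\nx\neg x^-$. Now $\psi(v,w)$ is a circuit in the propositions at $w$ and receives a name $y_\psi$.

Requirements (L1), (L2) and (L4) become $\start\imp y_\varphi$, $\true\imp\A\nx y_\psi$ and $\true\imp\A\Diamond y_\varphi$. For (L3) we count as in \cite{LM14}. Take fresh propositions $z_i$ and fresh indices $f_i$ for $i\in[k]$, and add the clauses $y_\varphi\imp\E\nx(z_i)_{f_i}$. At all nodes impose $\neg z_i\vee y_\psi$ and, for $i\ne j$, $\neg z_i\vee\neg z_j$.
\end{proof}

\section{Tree automata}\label{sec:aut}

We use the standard nondeterministic automata for unordered trees \cite{Wal02,LM24}.

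\begin{definition}[Automaton, saturation]
An \emph{automaton} has a finite set $Q$ of states, an initial state $q_0$, an acceptance condition and finitely many transitions
\[
\tau=(q,a,(q_1,\dots,q_k),U),\qquad q,q_1,\dots,q_k\in Q,\quad a\in\Sigma,\quad U\subseteq Q,\quad k\geq 0.
\]
A \emph{run} is a map $\rho:V\to Q$ with $\rho(\rt)=q_0$ such that each node $v$ obeys some transition with $q=\rho(v)$ and $a=\lambda(v)$. This means that $k$ distinct children of $v$ have the states $q_1,\dots,q_k$, and all other children have states in $U$. A tree is accepted if some run satisfies the acceptance condition on every fullpath.

The automaton is \emph{saturated} if $q_1,\dots,q_k\in U$ in every transition.
\end{definition}

A \emph{B\"uchi} condition requires infinitely many visits to a set $F\subseteq Q$, and a \emph{co-B\"uchi} condition finitely many. A \emph{parity} condition assigns priorities to states and requires the greatest priority seen infinitely often to be even. B\"uchi and co-B\"uchi conditions correspond to the priority sets $\{1,2\}$ and $\{0,1\}$. A \emph{Streett} condition is a list of pairs of sets of states: if the first set of a pair is visited infinitely often, so must the second be. The size of an automaton includes $|\Sigma|$, and counts and degrees are written in unary.

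We use the following known results.
\begin{itemize}
\item[(F1)] Parity automata recognise exactly the MSO-definable languages, with effective translations. Their languages are effectively closed under complement, and inclusion is decidable \cite{Wal02,LM24}.
\item[(F2)] Parity games on arbitrary arenas are determined. Each player has one positional strategy that wins from all of that player's winning positions \cite{EJ91,GTW02}.
\item[(F3)] Every $\omega$-regular word language has a deterministic parity automaton. A nondeterministic Streett automaton on binary trees is equivalent to a nondeterministic parity automaton whose number of priorities depends only on the number of pairs \cite{GTW02}.
\item[(F4)] Over finitely branching trees, every language definable in weak MSO is recognised by a B\"uchi automaton (\cite{Rab70} for binary trees, \cite{Zan12} for unordered trees).
\end{itemize}

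Our alternating automata can impose only lower bounds on numbers of children.

\begin{definition}[Counting automaton]
A \emph{counting automaton} $\cD$ has a finite state set $Q$, an initial state $q_0$, a parity condition, and a formula $\delta(q,a)$ for each $q\in Q$ and $a\in\Sigma$. This formula is a positive Boolean combination of atoms $\all(\chi)$ and $\some_k(\chi)$, where $\chi$ is a positive Boolean formula over $Q$. Truth constants are allowed.

A set $Z\subseteq V\times Q$ satisfies $\all(\chi)$ at $v$ if $\{q:(w,q)\in Z\}$ satisfies $\chi$ for every child $w$ of $v$. It satisfies $\some_k(\chi)$ at $v$ if this holds for at least $k$ children.

Acceptance is defined by a game. At position $(v,q)$, Eve chooses a set $Z$ of pairs $(w,q')$, with $w$ a child of $v$, that satisfies $\delta(q,\lambda(v))$ at $v$. Adam chooses the next position from $Z$. A player unable to move loses, and Eve wins an infinite play if its states satisfy the parity condition. The tree is accepted if Eve wins from $(\rt,q_0)$.
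\end{definition}

A \emph{certificate} for $\cD$ on $T$ consists of a set $R(v)\subseteq Q$ for each node $v$ and a relation $G(w)\subseteq R(v)\times R(w)$ for each child $w$ of $v$. We require that $q_0\in R(\rt)$ and that, for each $q\in R(v)$, the set
\begin{equation}\label{eq:move}
\{(w,q') : w\text{ is a child of }v,\ (q,q')\in G(w)\}
\end{equation}
satisfies $\delta(q,\lambda(v))$ at $v$. A \emph{trace} is an infinite sequence $(v_i,s_i)$ along a path, with $(s_i,s_{i+1})\in G(v_{i+1})$ for all $i$.

By (F2), $\cD$ accepts $T$ if and only if there is a certificate all of whose traces satisfy the acceptance condition. Indeed, such a certificate is a winning strategy. Conversely, let $R$ record Eve's winning positions and $G$ her positional strategy.

\section{From B\"uchi tree automata to \BNF}\label{sec:to}

We first encode counting automata. We then turn an automaton for the unwanted trees into a counting automaton, and finally bring the acceptance condition of the latter within reach of \BNF.

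\subsection{Encoding certificates}\label{sec:cert}

Represent $R$ and $G$ by auxiliary propositions. The requirements $q_0\in R(\rt)$ and $G(w)\subseteq R(v)\times R(w)$ have the forms (L1) and (L2).

For the transitions, introduce a proposition for each occurrence of an atom in each $\delta(q,a)$. If $q\in R(v)$ and $\lambda(v)=a$, these propositions must satisfy the Boolean combination $\delta(q,a)$. Whenever one of them holds at $v$, the set (\ref{eq:move}) must satisfy its atom. This is a requirement (L2) or (L3).

For acceptance, suppose that some pairs $(v,q)$ are declared \emph{good} by circuits in the propositions at $v$. Following \cite{MH84}, introduce sets $O(v)\subseteq Q$ with $O(\rt)=\emptyset$ and, for a child $w$ of $v$,
\begin{equation}\label{eq:mh}
\begin{split}
O(w)=\{q'\in R(w):{}&(w,q')\text{ is not good, and}\\
&\text{either }O(v)=\emptyset\text{ or }(q,q')\in G(w)\text{ for some }q\in O(v)\}.
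\end{split}
\end{equation}
As our requirement (L4), we ask that $O$ be empty infinitely often on every fullpath.

This holds exactly when every trace is good infinitely often. If $O$ is eventually always non-empty on a fullpath, K\"onig's lemma gives a trace that stays in $O$ and so is never good. Conversely, suppose that a trace is never good from some node on. If $O$ is empty at a later node of its path, the trace enters $O$ at the next step and stays there, so $O$ is never empty again.

\begin{theorem}\label{thm:counting}
\begin{itemize}
\item[(a)] From a B\"uchi counting automaton one can construct in polynomial time a clause set with the same language and a single sometime clause.
\item[(b)] From a parity counting automaton one can construct a clause set with fairness clauses that has the same language.
\end{itemize}
In both cases each index occurs in only one clause, which is a step clause.
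\end{theorem}
\begin{proof}
(a) Declare $(v,q)$ good when $q\in F$, and apply Lemma~\ref{lem:local}.

(b) The sequences of relations on $Q$ all of whose traces satisfy the parity condition form an $\omega$-regular language. Take a deterministic parity automaton for it, by (F3). Instead of $O(v)$, store at $v$ the state that this automaton reaches on the relations $G$ between the root and $v$. This needs only (L1) and (L2), so Lemma~\ref{lem:local} applies. For each odd priority $p$, name the conditions ``the priority is $p$'' and ``the priority exceeds $p$'' by propositions $\gamma,\gamma'$, and add the fairness clause $\A(\Box\Diamond\gamma\imp\Box\Diamond\gamma')$.
\end{proof}

The automata of \cite{Bol22} read \emph{ranked} trees, whose degrees lie in a finite set $D$ and in which the children of each node are numbered. The \emph{code} of a ranked tree is the unordered tree in which each label also records, in binary, the degree and the number of its node. The root has number~1. An alternating automaton on ranked trees has transitions $\delta(q,a,d)$ that are positive Boolean formulae over $[d]\times Q$.

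\begin{corollary}\label{cor:ranked}
From an alternating B\"uchi automaton $\cB$ on ranked trees one can construct in polynomial time a clause set $\cC$ such that $\cB$ accepts a ranked tree if and only if its code is in $L(\cC)$. Moreover, $\cC$ is satisfiable if and only if $\cB$ is non-empty.
\end{corollary}
\begin{proof}
Replace each atom $(j,q)$ by $\all(n_j\vee q)$. Here $n_j$ is a new state whose transition is false at nodes numbered $j$ and true elsewhere. On codes, the resulting counting automaton agrees with $\cB$. Extend its local specification by three requirements: every label records a degree in $D$; the root has number~1; and a node with recorded degree $d$ has a child numbered $j$ for each $j\in[d]$. All codes meet these requirements, which gives the first claim.

Given any model of $\cC$, retain at each node one child for each number up to its recorded degree. The result is a code. The certificate restricts to it because only $\all$ atoms occur, so $\cB$ is non-empty.
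\end{proof}

\subsection{Excluding all inflations}

Let $\cB$ be a parity automaton with states $Q$ and initial state $q_0$. For a transition $\tau=(q,a,(q_1,\dots,q_k),U)$ put
\begin{equation}\label{eq:theta}
\theta_\tau=\bigvee_{i\in[k]}\all(q_i)\ \vee\ \bigvee_{I\subseteq[k]}\some_{|I|+1}\Big(\bigwedge_{u\in U}u\ \wedge\bigwedge_{i\in[k]\setminus I}q_i\Big).
\end{equation}
The counting automaton $\cD_\cB$ has the same states and initial state as $\cB$, and the complementary acceptance condition. Its formula $\delta(q,a)$ is the conjunction of the $\theta_\tau$ over all transitions beginning with $q,a$. We show that it accepts the trees that have no inflation in $L(\cB)$.

\begin{definition}[Cover, support]
A set $Y\subseteq V\times Q$ \emph{covers} $\tau$ at $v$ if there is a map $g$ from $[k]$ to the children of $v$, \emph{not necessarily injective}, such that
\begin{itemize}
\item $(g(i),q_i)\in Y$ for all $i\in[k]$, and
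\item each child $w$ outside the range of $g$ has $(w,u)\in Y$ for some $u\in U$.
\end{itemize}
The set $Y$ \emph{supports} $(v,q)$ if it covers at $v$ some transition beginning with $q,\lambda(v)$.
\end{definition}

\begin{lemma}\label{lem:hall}
A set $Y$ supports $(v,q)$ if and only if its complement does not satisfy $\delta(q,\lambda(v))$ at $v$.
\end{lemma}
\begin{proof}
Fix $\tau$. Let $W$ be the set of children $w$ of $v$ for which no $u\in U$ has $(w,u)\in Y$. For each child $w$, let $J(w)=\{i:(w,q_i)\in Y\}$. Then $Y$ covers $\tau$ if and only if
\begin{itemize}
\item[(1)] each $i\in[k]$ belongs to some $J(w)$, and
\item[(2)] there is an injection $e:W\to[k]$ with $e(w)\in J(w)$ for all $w\in W$.
\end{itemize}
Indeed, given $g$, choose $e(w)\in g^{-1}(w)$. Given $e$, put $g(e(w))=w$ and complete $g$ using~(1).

By Hall's marriage theorem, (2) fails exactly when, for some $I\subseteq[k]$, more than $|I|$ members $w$ of $W$ have $J(w)\subseteq I$. If $W$ is infinite, $I=[k]$ is such a set. Thus the first disjunction of (\ref{eq:theta}), evaluated on the complement of $Y$, expresses the failure of~(1), and the second expresses the failure of~(2). Taking the conjunction over $\tau$ proves the lemma.
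\end{proof}

A \emph{support strategy} from $(v,q)$ chooses a set of pairs at the children of $v$ that supports $(v,q)$. It then does the same for each chosen pair, and so on. Its choices may depend on the sequence of pairs followed so far. It is \emph{successful} if all infinite sequences that it generates satisfy the acceptance condition of $\cB$.

\begin{lemma}\label{lem:infl}
For every tree $T$ the following are equivalent:
\begin{itemize}
\item[(i)] $\cB$ accepts some inflation of $T$;
\item[(ii)] $\cD_\cB$ rejects $T$;
\item[(iii)] there is a successful support strategy from $(\rt,q_0)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i)$\imp$(ii). Let $h:T'\to T$ witness an inflation, and let $\rho$ be an accepting run on $T'$. Adam maintains a node $v'$ of $T'$ such that the current position is $(h(v'),\rho(v'))$. The set
\[
Y=\{(h(w'),\rho(w')):w'\text{ is a child of }v'\}
\]
supports this position. To see this, let $g$ select the images of the $k$ distinguished children of $v'$. Any other child of $h(v')$ is the image of an undistinguished child, whose state is in $U$.

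By Lemma~\ref{lem:hall} and the positivity of $\delta$, every move of Eve meets $Y$. Adam answers within $Y$ and passes to a corresponding child of $v'$. Either Eve gets stuck or the play follows a fullpath of $\rho$, so Adam wins.

(ii)$\imp$(iii). By (F2), Adam has a positional winning strategy. At a position from which he wins, let $Y$ be the set of his answers to all legal moves of Eve. The complement of $Y$, restricted to the children, is not a legal move, since his answer would lie both in it and in $Y$. So $Y$ supports the position. The sequences generated by these sets are plays won by Adam, and hence satisfy the acceptance condition of $\cB$.

(iii)$\imp$(i). We build a tree whose nodes carry finite sequences generated by the strategy, the root carrying $(\rt,q_0)$. Suppose a node carries a sequence ending in $(v,q)$, and the set $Y$ chosen for that sequence covers $\tau$ by means of $g$. Give the node the label $\lambda(v)$ and $k$ distinct children, which extend the sequence by the pairs $(g(i),q_i)$. For each child $w$ of $v$ outside the range of $g$, add one more child, which extends the sequence by some $(w,u)\in Y$ with $u\in U$. Sending the node to $v$ shows that the tree is an inflation of $T$. Sending it to $q$ gives an accepting run.
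\end{proof}

\subsection{Bounding the ranks}

If $\cB$ is a B\"uchi automaton, then $\cD_\cB$ has a co-B\"uchi condition, and Theorem~\ref{thm:counting}(a) does not apply. We use a second B\"uchi automaton $\cA$ to replace that condition by a bounded ranking. The ranks are those of Kupferman and Vardi \cite{KV01}, and the grafting argument descends from Rabin \cite{Rab70}; see also \cite{KV99}.

The additional difficulty is that the two automata run on different trees: a run of $\cA$ need not lift to an inflation. We therefore graft in the tree read by $\cA$, while following simultaneously all the states that $\cB$ takes on the copies of a node.

\begin{lemma}\label{lem:rank}
Let $\cA$ and $\cB$ be B\"uchi automata with state sets $Q_\cA,Q$ and accepting sets $F_\cA,F$. Put $N=|Q_\cA|\,2^{|Q|}$. Suppose that no inflation of a tree in $L(\cA)$ belongs to $L(\cB)$. Then every $T\in L(\cA)$ has a certificate for $\cD_\cB$, with ranks $r(v,q)\in\{0,\dots,2N+2\}$ for $q\in R(v)$, such that
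\begin{itemize}
\item[(R1)] $r(v,q)$ is even whenever $q\in F$;
\item[(R2)] $r(w,q')\le r(v,q)$ whenever $w$ is a child of $v$ and $(q,q')\in G(w)$;
\item[(R3)] every trace has an odd rank infinitely often.
\end{itemize}
\end{lemma}
\begin{proof}
On an arbitrary tree $t$, consider the following B\"uchi game. At position $(v,q,r)$, with $r\in\mathbb N$, Eve chooses a rank $r'\le r$, which must be even if $q\in F$. She also chooses a move $Z$ of the game of $\cD_\cB$ at $(v,q)$. Adam chooses $(w,q')\in Z$, and play continues at $(w,q',r')$. A player unable to move loses, and Eve wins an infinite play if the rank is odd infinitely often.

Let $H_r(t)$ be the set of pairs $(v,q)$ such that Adam wins from $(v,q,r)$. Membership depends only on $q$ and the subtree at $v$. Also $H_{r+1}(t)\subseteq H_r(t)$, since a larger rank gives Eve more moves.

\smallskip
\emph{STEP 1. Two properties of the sets $H_r$.} Fix $t$ and $j\ge0$. First,
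\begin{equation}\label{eq:safe}
H_{2j}\text{ supports each of its members.}
\end{equation}
Otherwise, by Lemma~\ref{lem:hall}, Eve could keep the rank $2j$, choose a set disjoint from $H_{2j}$, and win.

Call the members of $H_{2j}\cap(V\times F)$ \emph{targets}. Let $X$ be the least set that contains the targets and every pair that it supports. Its inductive construction assigns an ordinal \emph{stage} to each member, and each non-target in $X$ is supported by the members of smaller stage. The second property is
\begin{equation}\label{eq:reach}
H_{2j+2}\subseteq X.
\end{equation}
To prove it, let the game be at $(v,q,r)$ with $(v,q)\notin X$ and $r\in\{2j+1,2j+2\}$. If $q\in F$, then $(v,q)\notin H_{2j}$ and Eve wins. If $q\notin F$, she chooses the rank $2j+1$ and a set disjoint from $X$, which Lemma~\ref{lem:hall} permits. Continuing in this way, she either reaches the first case, or leaves Adam without a move, or keeps the rank odd forever. So $(v,q)\notin H_{2j+2}$.

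\smallskip
\emph{STEP 2. Stabilisation.} Let $K_j$ be the set of pairs $(p,S)\in Q_\cA\times2^Q$ for which some tree $t$ is accepted by $\cA$ from the state $p$ and satisfies $\{\rt\}\times S\subseteq H_{2j}(t)$. These sets decrease and have at most $N$ members. We fix $j\le N$ with $K_j=K_{j+1}$.

\smallskip
\emph{STEP 3. Segments.} For each $(p,S)\in K_{j+1}$, fix a witnessing tree $t$ and an accepting run $\rho$ of $\cA$ from $p$. By (\ref{eq:reach}), $\{\rt\}\times S\subseteq X$. From each of these pairs use the following support strategy. Until a target is met, choose the members of $X$ at the children that have a smaller stage than the current pair. From the first target onwards, choose the members of $H_{2j}$ at the children, as (\ref{eq:safe}) allows.

Call a generated finite sequence \emph{pending} if it contains no target. Along a fixed fullpath of $t$, the pending sequences form a finitely branching forest with finitely many roots. It has no infinite branch, because stages decrease, so it is finite by K\"onig's lemma. Since $\rho$ is accepting, every fullpath has a first node $w\ne\rt$ such that $\rho(w)\in F_\cA$ and no pending sequence ends at $w$. Call these nodes \emph{exits}. The part of $t$ down to the exits is the \emph{segment} of $(p,S)$.

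For an exit $w$, let $S_w$ be the set of states $q$ such that some generated sequence ends in $(w,q)$. None of these sequences is pending, so $\{w\}\times S_w\subseteq H_{2j}(t)$. The subtree at $w$ therefore shows that
\[
(\rho(w),S_w)\in K_j=K_{j+1}.
\]

\emph{STEP 4. Grafting.} Let $p_0$ be the initial state of $\cA$, and suppose that $(p_0,\{q_0\})\in K_{j+1}$. Start with the segment of this pair. Replace each exit $w$ by a copy of the segment of $(\rho(w),S_w)$, whose root supplies the label of $w$, and repeat. Let $T^*$ be the limit tree. Every fullpath of $T^*$ crosses infinitely many exits.

The runs of $\cA$ agree where segments meet. They combine into a run on $T^*$ that visits $F_\cA$ at every exit, so $T^*\in L(\cA)$. The support strategies also combine: a sequence arriving at $(w,q)$ has $q\in S_w$, and we restart it with the strategy of the next segment. Every infinite sequence meets a target, and hence $F$, in each segment that it crosses. By Lemma~\ref{lem:infl}, $\cB$ accepts an inflation of $T^*$, contrary to the hypothesis.

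Thus $(p_0,\{q_0\})\notin K_{j+1}$. Since $j\le N$, every $T\in L(\cA)$ satisfies $(\rt,q_0)\notin H_{2N+2}(T)$.

\smallskip
\emph{STEP 5. The certificate.} On such a tree, fix a positional strategy for Eve as in (F2). Put $R(v)=\{q:(v,q)\notin H_{2N+2}\}$, and let $r(v,q)$ be the least $r$ such that Eve wins from $(v,q,r)$. At $(v,q,r(v,q))$ her strategy keeps the rank, since otherwise the same move would win from a smaller rank. This gives (R1).

Put $(q,q')\in G(w)$ when $(w,q')$ belongs to the set that she chooses there. She wins from each resulting position, so we obtain a certificate satisfying (R2). On any trace the rank is eventually constant. From then on the trace is a play consistent with her strategy, so this constant is odd, which gives (R3).
\end{proof}

\subsection{The characteristic clause set and its correctness}

Let $\cA$ be a B\"uchi automaton, and let $\cB$ be a B\"uchi or co-B\"uchi automaton with distinguished set $F$. We define $\cC_{\cA,\cB}$ by applying Lemma~\ref{lem:local} to the following specification.

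The first part describes a certificate for $\cD_\cB$ as in \S\ref{sec:cert}, except that we avoid the exponential disjunction in (\ref{eq:theta}) by guessing $I$. For each transition $\tau=(q,a,(q_1,\dots,q_k),U)$ introduce propositions $b,b_1,\dots,b_k$, and $k$ further propositions describing a set $I(v)\subseteq[k]$. We require the following at every node $v$.
\begin{itemize}
\item If $q\in R(v)$ and $\lambda(v)=a$, then one of $b,b_1,\dots,b_k$ holds.
\item If $b_i$ holds, then $(q,q_i)\in G(w)$ for every child $w$.
\item For $m=0,\dots,k$: if $b$ holds and $|I(v)|=m$, then at least $m+1$ children $w$ satisfy $(q,s)\in G(w)$ for all $s\in U\cup\{q_i:i\in[k]\setminus I(v)\}$.
\end{itemize}

The second part uses (\ref{eq:mh}) to say that every trace is good infinitely often. If $\cB$ is co-B\"uchi, $(v,q)$ is good when $q\in F$. If $\cB$ is B\"uchi, we store ranks $r(v,q)\le2N+2$ in binary, require (R1) and (R2), and call $(v,q)$ good when its rank is odd.

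\begin{theorem}\label{thm:main}
Given a B\"uchi automaton $\cA$ and a B\"uchi or co-B\"uchi automaton $\cB$, the clause set $\cC_{\cA,\cB}$ can be constructed in polynomial time and has a single sometime clause. It has the following properties.
\begin{itemize}
\item[(I)] $L(\cC_{\cA,\cB})\cap L(\cB)=\emptyset$.
\item[(II)] If no inflation of a tree in $L(\cA)$ belongs to $L(\cB)$, then $L(\cA)\subseteq L(\cC_{\cA,\cB})$.
\end{itemize}
In particular, if $\cB$ recognises the complement of $L(\cA)$, then $L(\cA)$ is definable in \BNF{} if and only if it is closed under inflation, and in that case $L(\cA)=L(\cC_{\cA,\cB})$.
\end{theorem}
\begin{proof}
A rank takes $O(|Q|+\log|Q_\cA|)$ bits. Comparing ranks and testing $|I(v)|=m$ need only polynomial-size circuits. The specification thus has polynomial size, and Lemma~\ref{lem:local} gives the first assertion.

(I) Let $T\in L(\cC_{\cA,\cB})$, and consider a trace of the encoded certificate. If $\cB$ is co-B\"uchi, the trace visits $F$ infinitely often. If $\cB$ is B\"uchi, its rank never increases and is odd infinitely often. The rank is then eventually always odd, so by (R1) the trace visits $F$ finitely often. In both cases $\cD_\cB$ accepts $T$. By Lemma~\ref{lem:infl}, $\cB$ accepts no inflation of $T$, and in particular rejects $T$.

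(II) Let $T\in L(\cA)$. If $\cB$ is co-B\"uchi, then $\cD_\cB$ accepts $T$ by Lemma~\ref{lem:infl}, which provides the required certificate. If $\cB$ is B\"uchi, Lemma~\ref{lem:rank} provides the certificate and the ranks.

Finally, let $L(\cB)$ be the complement of $L(\cA)$. The hypothesis of (II) then says precisely that $L(\cA)$ is closed under inflation. When it holds, (I) and (II) give $L(\cA)=L(\cC_{\cA,\cB})$. It is necessary for definability by Lemma~\ref{lem:closed}.
\end{proof}

\section{From \BNF{} to B\"uchi tree automata}\label{sec:from}

Given a clause set $\cC$, introduce a new proposition $m_f$ for each of its indices, to mark the $f$-successors. A \emph{valuation} assigns truth values to $P$, to the auxiliary propositions and to these markers. Call a sequence $x_0x_1\dots$ of valuations \emph{correct} if it meets the following conditions.
\begin{itemize}
\item The right-hand sides of the initial clauses hold in $x_0$.
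\item For each clause $\alpha\imp\A\nx\beta$: if $\alpha$ holds in $x_i$, then $\beta$ holds in $x_{i+1}$.
\item For each clause $\alpha\imp\E\nx\beta_f$: if $\alpha$ holds in $x_i$ and $m_f$ in $x_{i+1}$, then $\beta$ holds in $x_{i+1}$.
\item For each clause $\alpha\imp\A\Diamond\gamma$: if $\alpha$ holds in $x_i$, then $\gamma$ holds in some $x_j$ with $j\ge i$.
\item For each clause $\alpha\imp\E\Diamond\gamma_f$: if $\alpha$ holds in $x_i$, then $\gamma$ holds in some $x_j$ with $j\ge i$, or $m_f$ fails in some $x_j$ with $j>i$.
\end{itemize}
Each condition is recognised by a deterministic B\"uchi word automaton. For the last two, the automaton remembers whether a request is outstanding, and accepts when none is or when the earlier ones have just been met. Hence one complete deterministic B\"uchi automaton $\mathcal W$ recognises the correct sequences. We write $s_0$ for its initial state and $s\cdot x$ for its transitions.

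\begin{lemma}\label{lem:back}
The language of a clause set with $n$ fairness clauses is recognised by a saturated Streett automaton with $n+1$ pairs. For $n=0$ it is recognised by a saturated B\"uchi automaton.
\end{lemma}
\begin{proof}
We claim that $T\in L(\cC)$ if and only if its labels extend to valuations such that every node has an $m_f$-child for each index $f$, and every fullpath is correct and satisfies the fairness clauses. From left to right, mark exactly the $f$-successors by $m_f$. A path from $v$ then either follows the $f$-path from $v$ forever or later meets a node without $m_f$, which accounts for the last condition; the others are immediate. From right to left, let $f(v)$ be any $m_f$-child of $v$.

The tree automaton has states $(x,s)$, where $x$ is the valuation of the node and $s$ is the state of $\mathcal W$ after reading the valuations from the root to that node. In state $(x,s)$ it reads the letter given by $x$. Its transitions have
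\[
U=\{(x',s\cdot x'):x'\text{ is a valuation}\},
\]
together with any list of members of $U$, no longer than the number of indices, in which each marker is true at least once. A fresh initial state has all the transitions of the states $(x,s_0\cdot x)$. This automaton is saturated. Its acceptance condition is the B\"uchi condition of $\mathcal W$, with one further Streett pair for each fairness clause. By the claim it recognises $L(\cC)$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every language $L$ the following are equivalent:
\begin{itemize}
\item[(a)] $L$ is definable in \BNF;
\item[(b)] $L$ is recognised by a saturated B\"uchi automaton;
\item[(c)] $L$ is recognised by a B\"uchi counting automaton;
\item[(d)] $L$ is definable in EQCTL.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:back} gives (a)$\imp$(b), and Theorem~\ref{thm:counting} gives (c)$\imp$(a).

For (b)$\imp$(c), keep the states and the acceptance condition. Let $\delta(q,a)$ be the disjunction, over the transitions $(q,a,(q_1,\dots,q_k),U)$, of
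\[
\all\Big(\bigvee_{u\in U}u\Big)\ \wedge\bigwedge_{\emptyset\ne I\subseteq[k]}\some_{|I|}\Big(\bigvee_{i\in I}q_i\Big).
\]
By saturation, a run $\rho$ yields a certificate with $R(v)=\{\rho(v)\}$. Conversely, from a certificate we build a run downwards from the root. At a node in state $q$, take a satisfied disjunct. Hall's theorem gives distinct children $w_i$ with $(q,q_i)\in G(w_i)$. Give them the states $q_i$, and give every other child $w$ a state $u\in U$ with $(q,u)\in G(w)$. Every fullpath of this run is a trace.

For (c)$\imp$(d), take the clause set of Theorem~\ref{thm:counting}. Each index occurs in a single step clause, so the indices can be erased. Moving the right-hand sides of the initial clauses outside $\A\Box$ leaves a CTL formula, in which we quantify the auxiliary propositions.

For (d)$\imp$(a), recall that every CTL formula is equivalent to an alternating B\"uchi automaton with atoms $\all$ and $\some_1$ \cite{KVW00,Wil99}. Apply Theorem~\ref{thm:counting}, and treat the quantified propositions as auxiliary.
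\end{proof}

\begin{theorem}\label{thm:mso}
\begin{itemize}
\item[(I)] For every language $L$ the following are equivalent: $L$ is MSO-definable and closed under inflation; $L$ is defined by a clause set with fairness clauses; $L$ is definable in EQCTL$^*$.
\item[(II)] Over finitely branching trees, a language definable in weak MSO is definable in \BNF{} if and only if it is closed under inflation.
\end{itemize}
These conditions are decidable, given an MSO sentence in (I) or a weak MSO sentence in (II).
\end{theorem}
\begin{proof}
(I) Let $L$ be MSO-definable, and let $\cB$ be a parity automaton for its complement. By Lemma~\ref{lem:infl}, $L(\cD_\cB)$ consists of the trees all of whose inflations lie in $L$. Thus
\begin{equation}\label{eq:test}
L\text{ is closed under inflation}\iff L=L(\cD_\cB).
\end{equation}
Theorem~\ref{thm:counting}(b) defines $L(\cD_\cB)$ by a clause set with fairness clauses. Erasing its indices, as in the preceding proof, gives an EQCTL$^*$ formula. So the first condition implies the other two.

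Conversely, a clause set with fairness clauses defines a language that is closed under inflation by Lemma~\ref{lem:closed}. It is MSO-definable by Lemma~\ref{lem:back}, since MSO can describe accepting runs. An EQCTL$^*$ formula translates directly into MSO. To see that it is preserved by an inflation $h:T'\to T$, pull the quantified propositions back along $h$. The graph of $h$ is then a bisimulation, and CTL$^*$ is bisimulation invariant.

(II) By (F4), both the language and its complement have B\"uchi automata. Apply Theorem~\ref{thm:main}.

For decidability, the proof of (I) effectively produces an MSO sentence for $L(\cD_\cB)$, so (\ref{eq:test}) can be tested by (F1). This also covers (II), because finiteness of a set of nodes is MSO-definable over finitely branching trees.
\end{proof}

\section{Example}\label{sec:example}

We now construct B\"uchi languages that are closed under inflation and yet have no clause set. Fix $m\ge1$, and let $\Sigma$ contain distinct letters $0,\dots,m,\ell,r$. A path is \emph{even} or \emph{odd} according to the greatest number that labels it infinitely often; all other letters count as~$0$.

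Let $M_m$ be the set of ordered full binary trees over $\{0,\dots,m\}$ in which every path is even. We use two classical lower bounds for nondeterministic automata on such trees. Rabin \cite{Rab70} proved that no B\"uchi automaton recognises $M_1$. Niwi\'nski \cite{Niw86} proved that the number of priorities needed to recognise $M_m$ is unbounded as $m$ grows.

Nodes labelled by numbers are \emph{main nodes}, and nodes labelled $\ell$ or $r$ are \emph{links}. A tree is \emph{shaped} if
\begin{itemize}
\item its root is a main node;
\item each main node has exactly two children, one labelled $\ell$ and one labelled $r$;
\item each link has one or two children, which are main nodes.
\end{itemize}
A link with two children is \emph{double}. An ordered binary tree $t$ over $\{0,\dots,m\}$ gives a shaped tree $t^\circ$ without double links, by placing on each edge a link that records its direction.

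A \emph{comb} is a shaped tree whose double links are exactly the links of one fullpath, its \emph{spine}. Each link of the spine has one child off the spine, called a \emph{twin}. A comb is \emph{bad} if its spine is odd and every path starting at a twin is even. Let
\[
L_m=\{T:T\text{ is not a bad comb}\}.
\]

\begin{theorem}\label{thm:sharp}
Each $L_m$ is recognised by a B\"uchi automaton and is closed under inflation. Moreover:
\begin{itemize}
\item[(I)] The complement of $L_1$ is recognised by a parity automaton with priorities $\{0,1,2\}$, and by one with priorities $\{1,2,3\}$. No clause set agrees with $L_1$ on all trees of degree at most two.
\item[(II)] For every $n$ there is an $m$ such that no clause set with at most $n$ fairness clauses agrees with $L_m$ on all trees of degree at most two.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{STEP 1. The automata.} Call a main node \emph{active} if one of its children is a double link. A tree is a comb if and only if it is shaped and
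\begin{itemize}
\item the root is active, and no main node has two double links as children;
\item each double link has exactly one active child, and no other link has an active child.
\end{itemize}
Each of these requirements, including those on shape, concerns a node and its descendants within distance three, with children counted only up to three. A tree belongs to $L_m$ if and only if at least one of the following holds:
\begin{itemize}
\item[(1)] some node violates one of these requirements;
\item[(2)] on some even fullpath all links are double;
\item[(3)] some odd fullpath contains a double link immediately followed by an inactive node.
\end{itemize}
Indeed, (1) says that the tree is not a comb, while (2) and (3) are the two ways in which a comb can fail to be bad. A B\"uchi automaton guesses the bounded information at each node and verifies it by its transitions. It also guesses one of the three alternatives and a fullpath witnessing it. The condition on this path is $\omega$-regular, so it is checked by simulating a nondeterministic B\"uchi word automaton. All states off the path are accepting.

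An automaton for the complement of $L_1$ guesses the spine, checks the shape by transitions with $U=\emptyset$, and records labels in its states. On the spine it uses priority 2 at the label 1 and priority 1 elsewhere. In the subtrees at the twins it uses priority 1 at the label 1 and priority 0 elsewhere; alternatively, it uses 3 and~2. All remaining nodes have priority~2.

\smallskip
\emph{STEP 2. Closure under inflation.} Let $h:T'\to T$ witness an inflation, with $T'$ a bad comb. We show that $h$ identifies no two siblings. It is then an isomorphism, so $T$ is a bad comb too.

The children of a main node have different labels. Let $x$ and $y$ be the children of a double link, with $x$ on the spine, and suppose that $h(x)=h(y)$. The odd path from $x$ projects to a path from $h(y)$. This path lifts to an odd path from the twin $y$, which is impossible in a bad comb.

\smallskip
\emph{STEP 3. From a saturated automaton to an automaton for $M_m$.} Let $\cA$ be a saturated Streett automaton that agrees with $L_m$ on trees of degree at most two. It accepts every tree $t^\circ$, since such a tree is not a comb. Call a state \emph{tame} if $\cA$, started in that state, accepts $s^\circ$ for some $s\in M_m$. We claim that
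\begin{equation}\label{eq:tame}
t\in M_m\iff\cA\text{ has an accepting run on }t^\circ\text{ with tame states at all main nodes.}
\end{equation}
From left to right, any accepting run will do, since $M_m$ is closed under taking subtrees.

From right to left, let $\rho$ be such a run, and suppose that $t^\circ$ has an odd fullpath $\pi$. For each link $u$ on $\pi$, with child $v$, choose $s\in M_m$ and an accepting run on $s^\circ$ from $\rho(v)$. Attach $s^\circ$, with this run, as a second subtree below $u$. By saturation, $\rho(v)$ lies in the set $U$ of the transition used at $u$, so that transition still applies. Every fullpath of the new tree either belongs to $t^\circ$ or eventually stays in one attached tree, so the combined run is accepting. But the new tree is a bad comb with spine $\pi$, and it has degree at most two. This contradiction proves (\ref{eq:tame}).

A nondeterministic automaton on ordered binary trees can check the right-hand side of (\ref{eq:tame}). Its state consists of the tame state of $\cA$ at a main node and the state at the link above; at the root both are the initial state. Its transitions compose two steps of $\cA$. A visit to such a pair counts as a visit to both components. Hence $M_m$ is recognised with the same number of Streett pairs as $\cA$ has, and by a B\"uchi automaton if $\cA$ is B\"uchi.

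\smallskip
\emph{STEP 4. The lower bounds.} By Lemma~\ref{lem:back} and Step~3, a clause set as in (I) would give a B\"uchi automaton for $M_1$, contrary to Rabin's theorem. A clause set as in (II) would give a Streett automaton for $M_m$ with at most $n+1$ pairs. By (F3), $M_m$ would then have a parity automaton whose number of priorities depends only on $n$. For a suitable $m$ this contradicts Niwi\'nski's theorem.
\end{proof}

\section{Discussion}\label{sec:disc}

When degrees and directions are recorded in the labels, every alternating B\"uchi automaton on ranked trees has an equivalent clause set of polynomial size. When the degree is free, \BNF{} has exactly the power of saturated B\"uchi automata. For a B\"uchi language whose complement has a nondeterministic automaton with two priorities, closure under inflation determines whether a clause set exists, and the clauses can be computed from the two automata in polynomial time. Since these translations preserve the language, their output can be combined with other clauses, using disjoint auxiliary symbols, before resolution is applied.

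With three priorities the criterion fails, and no fixed number of fairness clauses restores it for all B\"uchi languages. We have not obtained an algorithm that decides, for an arbitrary B\"uchi automaton, whether its language is definable in \BNF. By Theorem~\ref{thm:exact}, this is the problem of deciding equivalence to some saturated B\"uchi automaton. We also leave open whether the exponential range of ranks in Lemma~\ref{lem:rank} is necessary.

\end{document}
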